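# The eventual linear rate of an exchange algorithm for superresolution can be exponentially slow

Claude

*Autonomous unpublished manuscript*

**Abstract—** The exchange algorithm for total variation minimization adds to a grid all violated local maximizers of a dual certificate. On non-degenerate problems, it is known to locate the spikes to precision $\tau$ in $C\log(1/\tau)+O(1)$ iterations. For $s\ge 8$ spikes in dimension $d$, we prove that the worst-case value of $C$ is at least of order $s\,e^{d/144}$. A packing argument bounds it by $2s\,7^d$. The lower bound is reached on a fixed weighted least squares problem. Any operator and solution may be prescribed, provided that the certificate is non-degenerate and that the measurements are smooth and of full rank at the spikes. We choose the weight matrix, the data and $s+1$ points of the initial grid.

## I. EXCHANGE ALGORITHMS AND THEIR RATES

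Let $\Omega\subset\mathbb R^d$ be open and bounded, and let $a=(a_1,\dots,a_m)$ be continuous functions vanishing on $\partial\Omega$. Write $A\mu=\int a\,d\mu$ and $(A^*q)(x)=\langle a(x),q\rangle$. Given a smooth convex function $f$, we consider

$$\min_{\mu\in\mathcal M(\Omega)} J(\mu):=\|\mu\|_{\mathcal M}+f(A\mu).\tag{$\mathcal P$}$$

Flinth, de Gournay and Weiss [4], [5] analyze the following method, started from a finite grid $\Omega_0$.

**Algorithm A**

1) Find a minimizer $\mu_k$ of $J$ over $\mathcal M(\Omega_k)$, and set $q_k=-\nabla f(A\mu_k)$.
2) Let $X_k$ consist of the local maximizers of $|A^*q_k|$ at which this function exceeds $1$.
3) Continue with $\Omega_{k+1}=\Omega_k\cup X_k$.

A measure on $\Omega_k$ is optimal in step 1 exactly when $|A^*q_k|\le1$ on $\Omega_k$ and $A^*q_k$ equals the sign of the measure on its support. The dual solution $q_k$ does not depend on the minimizer chosen.

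Under a non-degeneracy condition, all points added after $C\log(1/\tau)+O(1)$ iterations lie within distance $\tau$ of the true spikes [4], [5]. Linear rates are also known for related conditional gradient methods [1], [8], [11]; see [3] for the connection. Algorithm A refines the grid at all spikes simultaneously and discards nothing. One might therefore hope that $C$ can be taken independent of the number of spikes and polynomial in $d$, at least for quadratic $f$. We show that neither is possible.

The closest lower bounds that we know are the following.

- Seidel and Küfer [14, Example 2.1] give an instance on which an exchange method performs bisection. This rules out a superlinear rate.
- Turan, Jäschke and Kannan [15] give a semi-infinite program that needs exponentially many discretization points to reach a fixed accuracy.
- Recent lower bounds for Frank–Wolfe methods [7], [12] concern sublinear rates. The one for full correction in [12] uses an instance that depends on the number of iterations.
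- For Kelley's method, a classical example [10, Section 3.3.2] yields an exponential factor in front of $\log(1/\tau)$. Its subproblems have many solutions, and an adversary selects well separated ones.

We borrow the idea of well separated iterates from the last example. Here, however, the iterates are unique, so a single quadratic function must generate all of them at every scale. We obtain them as a self-similar orbit. Orbits with rotational symmetry have been used to bound the rates of momentum methods in [6], [13].

## II. SLOW EVENTUAL CONVERGENCE

The linear rate is established under the following assumptions.

1) $f$ is convex and bounded below, and $\nabla f$ is $L$-Lipschitz.
2) The $a_j$ are $C^2$, with bounded first and second derivatives.
3) $(\mathcal P)$ has exactly one solution $\mu^*=\sum_{i=1}^s\alpha_i\delta_{\xi_i}$, where $\alpha_i\neq0$. We put $q^*=-\nabla f(A\mu^*)$ and $\xi=\{\xi_1,\dots,\xi_s\}$.
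4) The certificate $\eta=A^*q^*$ satisfies $\eta(\xi_i)=\operatorname{sign}\alpha_i$, $|\eta|<1$ off $\xi$, and $-\alpha_i\eta''(\xi_i)\succ0$.

We use the local coordinates

$$S_i=(-\alpha_i\eta''(\xi_i))^{-1/2},\qquad \varphi_i(z)=\alpha_i\,a(\xi_i+S_iz),$$

and the linear map

$$\Gamma(\theta,b)=\sum_i\big(\theta_i\varphi_i(0)+\varphi_i'(0)b_i\big),\qquad \theta\in\mathbb R^s,\ b\in(\mathbb R^d)^s.$$

Call $(A,\mu^*,q^*)$ a *regular configuration* if 2) and 4) hold, $a$ is $C^\infty$ near $\xi$, and $\Gamma$ is injective. The last requirement is the usual rank condition of superresolution [2].

This definition does not involve $f$. For a symmetric matrix $W\succ0$, put

$$f_W(v)=\tfrac12\langle v-v_W,W(v-v_W)\rangle,\qquad v_W=A\mu^*+W^{-1}q^*.$$

Then $-\nabla f_W(A\mu^*)=q^*$, so $\mu^*$ solves $(\mathcal P)$. Any other solution has the same image under $A$ and is supported on $\xi$, hence equals $\mu^*$. Thus 1)–4) hold for every $W$. Replacing $A$ by $W^{1/2}A$ turns the problem into an ordinary BLASSO and leaves the grids unchanged.

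Regular configurations exist for all $s$ and $d$, with $m=s(d+1)+1$. Take smooth cutoffs $0\le\chi_i\le1$ with disjoint compact supports in $\Omega$, equal to $1$ near $\xi_i$. As measurement functions, use the $\chi_i$, the coordinates of $\chi_i(x)(x-\xi_i)$, and $\eta=\sum_i\chi_ie^{-|x-\xi_i|^2/2}$. With $\alpha_i=1$, this gives $\operatorname{cond}(\Gamma)^2=s+1$.

In our main result, $\asymp$ denotes two-sided bounds with positive constants independent of $k$.

**Theorem II.1.** *There are absolute constants $\rho_0\in(0,1)$ and $c_0>0$ with the following property. Consider a regular configuration with $s\ge8$ spikes in dimension $d\ge1$, a finite set $G\subset\Omega\setminus\xi$, and a number $\rho$ such that*

$$\rho_0\le\rho\le1-\frac{50}{s\,e^{d/144}}.\tag{1}$$

*There are a matrix $W\succ0$ and a grid $\Omega_0$, consisting of $G$ and $s+1$ further points, such that for $f=f_W$:*

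1) *Every iteration $k\ge0$ of Algorithm A adds exactly $s$ points $x_1^k,\dots,x_s^k$.*
2) *We have $|x_i^k-\xi_i|\asymp\rho^k$ for each $i$, $\ |q_k-q^*|\asymp\rho^k$, and $J(\mu_k)-J(\mu^*)\asymp\rho^{2k}$.*
3) *$\operatorname{cond}(W)\le c_0\operatorname{cond}(\Gamma)^2\,s/(1-\rho)$.*

For a run of the algorithm, let $k(\tau)$ be the iteration at which it enters the $\tau$-regime of [4], meaning that all points added from then on are within distance $\tau$ of $\xi$. Let $C(s,d)$ be the supremum of

$$\limsup_{\tau\to0}\frac{k(\tau)}{\log(1/\tau)}$$

over all problems satisfying 1)–4) with $s$ spikes in dimension $d$, and over all finite initial grids.

**Corollary II.2.** *There is an absolute constant $c_1>0$ such that, for all $s\ge8$ and $d\ge1$,*

$$c_1\,s\,e^{d/144}\le C(s,d)\le 2s\,7^d.$$

*The lower bound holds with quadratic $f$, for every regular configuration.*

The worst-case constant is thus linear in $s$ in every fixed dimension, and exponential in $d$ already for eight spikes.

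The conditioning needed is explicit. For the configuration above with $d=1$, a constant of order $s$ occurs with $\operatorname{cond}(W)=O(s^3)$. With $s=8$ and any large $\kappa$, a constant of order $\kappa$ occurs with $\operatorname{cond}(W)=O(\kappa)$ and $d=O(\log\kappa)$.

These are worst-case statements. The matrix $W$ and the $s+1$ initial points are tuned, and we do not claim that slow runs are generic. The numerical constants are not optimized. The theorem does not cover $s\le7$, or rules that insert only one point per iteration.

## III. A LOCAL MODEL

Near a spike, the rescaled certificate is almost a paraboloid $\text{const}-\frac12|z-y|^2$. Its apex $y$ is the next point added, and the active grid points are those closest to $y$. This suggests the following definition.

A *wave of rate $\rho\in(0,1)$* consists of a symmetric matrix $K\succ0$ on $(\mathbb R^d)^s$ and nonzero points $y_i^k\in\mathbb R^d$, for $1\le i\le s$ and $k\in\mathbb Z$, such that:

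- **(W1)** The sequence $\rho^{-k}y^k$ is periodic.
- **(W2)** The minimum of $|y_i^k-y_i^j|$ over $j<k$ is positive. It is attained on a set $I_i^k$ of one or two indices.
- **(W3)** We have $y^k=-Kb^k$, where $b_i^k$ is a convex combination, with positive weights, of the points $y_i^j$, $j\in I_i^k$.

For example, $y_i^k=(-1/4)^ku$ with $u\neq0$ and $K=\mathrm{Id}/4$ is a wave of rate $1/4$.

**Proposition III.1.** *Consider a regular configuration, a finite set $G\subset\Omega\setminus\xi$, and a wave of rate $\rho$. Let $W\succ0$ satisfy $\Gamma^TW\Gamma=\operatorname{diag}(\mathrm{Id},K)$. Then assertions 1) and 2) of Theorem II.1 hold for some initial grid. This grid consists of $G$ and one point for each pair $(i,j)$ with $j<0$ and $j\in\bigcup_{k\ge0}I_i^k$.*

*Proof.* The sets $k-I_i^k$ are periodic in $k$. So are the weights in (W3), since they are unique. Choose a period $\ell$ of the wave that bounds all the lags $k-j$, $j\in I_i^k$.

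*Step 1: one iteration.* Fix $k$. Let $t$ be a small real number, and let $Z_{ij}$ be close to $\rho^{-k}y_i^j$ for $j\in I_i^k$. For $\theta\in\mathbb R^s$ and weights with $\sum_jw_{ij}=1$, consider

$$\mu=\sum_i\alpha_i(1+t^2\theta_i)\sum_{j\in I_i^k}w_{ij}\,\delta_{\xi_i+tS_iZ_{ij}},\qquad q=q^*-WA(\mu-\mu^*).$$

Note that $q=-\nabla f_W(A\mu)$. Put $b_i=\sum_jw_{ij}Z_{ij}$ and $\varrho=\frac12\sum_{i,j}w_{ij}\varphi_i''(0)[Z_{ij},Z_{ij}]$. Taylor's formula gives

$$A(\mu-\mu^*)=t\,\Gamma(0,b)+t^2\big(\Gamma(\theta,0)+\varrho\big)+O(t^3).\tag{2}$$

We also have $\langle\varphi_i(z),q^*\rangle=|\alpha_i|-\frac12|z|^2+O(|z|^3)$. Since $\Gamma^TW\Gamma$ is block diagonal, the function

$$g_i(z)=t^{-2}\big(\langle\varphi_i(tz),q\rangle-|\alpha_i|\big)$$

extends to $t=0$, smoothly in all variables, with

$$g_i(z)\big|_{t=0}=-\tfrac12|z|^2-\langle z,(Kb)_i\rangle-\theta_i-\langle\varphi_i(0),W\varrho\rangle.\tag{3}$$

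Consider the square system $g_i(Z_{ij})=0$ in the unknowns $(\theta,w)$. At $t=0$ and $Z_{ij}=\rho^{-k}y_i^j$, the weights of the wave solve it for a suitable $\theta$, by (W2) and (W3).

Its Jacobian there is invertible. Indeed, a kernel element $(\dot\theta,\dot w)$ satisfies

$$\langle Z_{ij},(K\dot b)_i\rangle+\dot\theta_i+\langle\varphi_i(0),W\dot\varrho\rangle=0.$$

Multiplying by $\dot w_{ij}$ and summing gives $\langle\dot b,K\dot b\rangle=0$, so $\dot b=0$. Each cluster consists of one point or two distinct points. Hence $\dot w=0$, and then $\dot\theta=0$.

The implicit function theorem gives $(\theta,w)$ as a smooth function of $(Z,t)$. Applied again, it gives a critical point $\Psi_i^k(Z,t)$ of $g_i$. This point is smooth in $(Z,t)$ and equals $\rho^{-k}y_i^k$ at the reference data. These maps are $\ell$-periodic in $k$.

*Step 2: an infinite orbit.* For small $\sigma>0$, we seek points $z^k=y^k+\rho^k\zeta^k$, $k\ge-\ell$, with $\sup_k|\zeta^k|=O(\sigma)$ and

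$$\rho^{-k}z^k=\Psi^k\big((\rho^{-k}z_i^j)_{i,j},\ \sigma\rho^k\big),\qquad k\ge0.$$

In terms of the blocks $v_p=(\zeta^{(p-1)\ell},\dots,\zeta^{p\ell-1})$, this reads $v_{p+1}=F(v_p,\sigma\rho^{p\ell})$. The map $F$ is smooth near the origin, and $F(0,0)=0$. The initial block $v_0$ is free.

We use the Lyapunov–Perron method. Let $F_0=\partial_vF(0,0)$, and choose $\nu\in(\rho^\ell,1)$ different from the moduli of its eigenvalues. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\nu$. The operator

$$(\mathcal Lv)_p=\sum_{0\le j<p}F_0^{p-1-j}\Pi_-v_j-\sum_{j\ge p}F_0^{p-1-j}\Pi_+v_j$$

is bounded for the norm $\sup_p\nu^{-p}|v_p|$, where negative powers are taken on the range of $\Pi_+$. It satisfies $(\mathcal Lv)_{p+1}=F_0(\mathcal Lv)_p+v_p$.

For small $\sigma$, the map

$$v\mapsto\mathcal L\big(F(v_p,\sigma\rho^{p\ell})-F_0v_p\big)_{p\ge0}$$

is $\frac12$-Lipschitz on a small fixed ball and sends $0$ to an element of norm $O(\sigma)$. It therefore has a fixed point of norm $O(\sigma)$, which is the required orbit.

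*Step 3: the algorithm follows this orbit.* Put $x_i^k=\xi_i+\sigma S_iz_i^k$. Form $\Omega_0$ from $G$ and the points $x_i^j$ indexed as in the statement. Let $\mu_k,q_k,g_i$ be given by Step 1 with $t=\sigma\rho^k$. By (2), $|q_k-q^*|=O(\sigma\rho^k)$.

Choose disjoint closed balls $U_i$ centered at $\xi_i$ and avoiding $G$, on which $\alpha_i\eta$ is positive and has a negative definite Hessian. For small $\sigma$ and all $k\ge0$, the function $\alpha_iA^*q_k$ has the same two properties on $U_i$. Moreover, $|A^*q_k|<1$ outside the interiors of these balls, and every $x_i^j$ lies in the interior of $U_i$.

Fix $(i,k)$. Write $Y=\rho^{-k}y_i^k$ and $r=\rho^{-k}\min_{j<k}|y_i^k-y_i^j|$. As $\sigma\to0$, (3) shows that $g_i(z)\to\frac12(r^2-|z-Y|^2)$ locally uniformly in $z$. By periodicity, this holds uniformly in $k$.

Periodicity and $y_i^j\ne0$ also give a number $\gamma>0$, independent of $(i,j,k)$, such that

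$$|\rho^{-k}y_i^j-Y|\ge r+\gamma\rho^{j-k}\qquad(j<k,\ j\notin I_i^k).$$

For small $\sigma$, the corresponding points $\rho^{-k}z_i^j$ therefore lie outside the sphere with center $Y$ and radius $r+\gamma/2$. The concave function $g_i$ is positive at $Y$ and negative on this sphere, so it is negative at these points. It vanishes at the points with $j\in I_i^k$, whose weights are positive.

Thus $\mu_k$ satisfies the optimality conditions on $\Omega_0\cup\{x_i^j:0\le j<k\}$. In $U_i$, the only local maximizer of $|A^*q_k|$ is the critical point $x_i^k$. Its value exceeds $1$ because $g_i(Y)>0$. By induction, $X_k=\{x_1^k,\dots,x_s^k\}$ for all $k$.

*Step 4: the rates.* We have $|x_i^k-\xi_i|\asymp\rho^k$ by Step 2. The vector $b$ in (2) stays close to $-\rho^{-k}K^{-1}y^k\neq0$. Hence $|A(\mu_k-\mu^*)|\asymp|q_k-q^*|\asymp\rho^k$. Finally,

$$J(\mu_k)-J(\mu^*)=\Big(\|\mu_k\|_{\mathcal M}-\int\eta\,d\mu_k\Big)+\tfrac12\big|W^{1/2}A(\mu_k-\mu^*)\big|^2,$$

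and the first term is nonnegative and $O(\rho^{2k})$. ∎

In these runs, the distance $\delta$ from the new points to the grid is also of order $\rho^k$. The orders $\delta^2$ for the objective and $\delta$ for the dual variable in the stopping criterion of [4, Proposition III.1] are therefore attained.

## IV. A SLOW WAVE

**Proposition IV.1.** *There is an absolute constant $\rho_0<1$ such that, whenever $s\ge8$ and (1) holds, a wave of rate $\rho$ exists. Up to absolute factors, the eigenvalues of $K$ lie between $1$ and $s/(1-\rho)$. Exactly $s+1$ pairs $(i,j)$ satisfy $j<0$ and $j\in\bigcup_{k\ge0}I_i^k$.*

In the wave that we build, each component usually creeps towards its spike in tiny steps. At regular intervals it makes a short burst of long excursions, and the components take turns doing so. There are two types of bursts, tuned against each other so that a symmetric $K$ exists. In high dimension, successive bursts are rotated, so that exponentially many of them fit at one scale.

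In this section, all constants in $O(\cdot)$ are absolute. We put

$$n=\lfloor s/2\rfloor\ge4,\qquad\varepsilon=c\,(1-\rho)/n,$$

where $c$ and $1-\rho_0$ are sufficiently small absolute constants. We first construct a wave with $2n$ components.

### A. The rotation

Let $r=\lfloor(d-1)/2\rfloor$ and $N=\lfloor e^{r/72}\rfloor\ge e^{d/144}/3$. Since $nN-2\ge s\,e^{d/144}/18$, condition (1) gives

$$\rho^{\,nN-2}\le1/11.\tag{4}$$

Fix a unit vector $u$. If $N=1$, which we call the *flat case*, set $R=\mathrm{Id}$ and $v=0$.

If $N\ge2$, the *rotating case*, choose $r$ orthogonal planes in $u^\perp$ and a unit vector $v$ with a component of length $r^{-1/2}$ in each. Let $R$ rotate the $j$-th plane by the angle $2\pi k_j/N$ and fix the orthogonal complement of the planes. We can choose $k_j\in\{1,\dots,N-1\}$ so that

$$\langle R^lv,v\rangle\le1/6\qquad(0<l<N).\tag{5}$$

Indeed, for independent uniform $k_j$, this inner product is the average of $r$ independent variables in $[-1,1]$ with mean $-1/(N-1)$. By Hoeffding's inequality [9], it exceeds $1/6$ with probability at most $e^{-r/72}$, and $(N-1)e^{-r/72}<1$.

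In both cases $R^N=\mathrm{Id}$, $Ru=u$, and $v\perp\ker(R-\mathrm{Id})$.

### B. Symbols

Let $\mathcal E$ be the space of sequences $Z:\mathbb Z\to\mathbb R^d$ with $Z(k+n)=RZ(k)$. We identify it with the Euclidean space $(\mathbb R^d)^n$ through $Z(1),\dots,Z(n)$. The shift $(TZ)(k)=Z(k-1)$ is orthogonal, and $T^{nN}=\mathrm{Id}$. For $w\in\mathbb R^d$, let $[w]\in\mathcal E$ equal $w$ at $0$ and vanish off $n\mathbb Z$.

Decompose $E=[u+v]$ into nonzero complex eigenvectors:

$$E=\sum_{\omega\in\Sigma}E_\omega,\qquad TE_\omega=\omega E_\omega.$$

Let $\mathcal C$ consist of the sequences $Z=\pi(T)E$, where $\pi$ is a real polynomial. The *symbol* of $Z$ is $\hat Z=\pi|_\Sigma$. By interpolation, the symbols are exactly the functions on $\Sigma$ that commute with complex conjugation. Put $\|Z\|=\max|\hat Z|$. Then $|Z(k)|\le\sqrt2\,\|Z\|$ for all $k$.

The sequence $[u]$ is fixed by $T^n$, and $[v]$ is orthogonal to all fixed vectors of $T^n$. For a vector $D=\beta u+\gamma v$, it follows that $[D]\in\mathcal C$, with the real symbol

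$$\hat D(\omega)=\begin{cases}\beta,&\omega^n=1,\\ \gamma,&\omega^n\ne1.\end{cases}$$

The constant sequence $\mathbf u=\sum_{j=0}^{n-1}T^j[u]$ has symbol $n$ at $\omega=1$ and $0$ elsewhere.

**Lemma IV.2.** *Let $\rho\ge1/2$. To each real function $\psi$ on $\Sigma$ with $\psi(\bar\omega)=-\psi(\omega)$, one can linearly associate $Z_\psi\in\mathcal C$ such that*

$$\operatorname{Im}\hat Z_\psi=\psi,\qquad\rho Z_\psi(1)=Z_\psi(0),\qquad\|Z_\psi\|\le7\max|\psi|.$$

*Proof.* Let $Z$ have symbol $\mathrm i\psi$, and write $\rho^{-1}Z-T^{-1}Z=\pi(T)E$. Then $|\pi|\le3\max|\psi|$ on $\Sigma$. Let $\pi_0$ collect the monomials of $\pi$ whose degree is divisible by $n$. Since $E$ is supported on $n\mathbb Z$,

$$\pi_0(T)E=[\rho^{-1}Z(0)-Z(1)],\qquad\pi_0(\omega)=\frac1n\sum_{\zeta^n=1}\pi(\zeta\omega).$$

For $\zeta^n=1$, multiplying the $k$-th term of a sequence by $\zeta^{-k}$ fixes $E$ and maps the $\omega$-eigenspace to the $\zeta\omega$-eigenspace. Hence $\zeta\Sigma=\Sigma$, and $|\pi_0|\le3\max|\psi|$ on $\Sigma$. Set

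$$Z_\psi=Z+T\pi_0(T)E+T^{-1}\pi_0(T^{-1})E.$$

The two added terms have conjugate symbols. The first changes the value at $1$ to $\rho^{-1}Z(0)$. The second is supported on $-1+n\mathbb Z$. Neither changes the value at $0$. ∎

### C. The two types of components

We use the following data, together with $V_0=\rho V_1-hu$.

| | $D_0$ | $D_1$ | $D_2$ | $D_*$ | $V_{-1}$ | $V_1$ | $h$ |
|---|---|---|---|---|---|---|---|
| flat | $10u$ | $5u/\rho$ | $2u$ | $u$ | $20u$ | $100u$ | $45$ |
| rotating | $4u+5v$ | $4.1v/\rho$ | $2v$ | $u+2v$ | $5v$ | $16u+12.5v$ | $15.75$ |

They satisfy

$$2\rho\langle D_0,D_1\rangle=|D_0|^2,\qquad\hat D_*\hat V_1=\hat D_0^2,\qquad\hat D_*\hat V_{-1}=\hat D_0\hat D_2.\tag{6}$$

Put $\lambda=\hat D_*\hat V_0-\hat D_0\hat D_1$. At $\rho=1$, this function equals $5$ in the flat case and takes the values $1/4$ and $9/2$ in the rotating case. We may therefore assume $\lambda\ge1/5$.

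Let $V=T^{-1}[V_{-1}]+[V_0]+T[V_1]$, and let $Z=Z_\psi$ be a correction to be chosen below. Each type has a base point $P$, an excursion $D$ and a barycenter $B$:

$$P^{\rm I}=-\varepsilon^2\Big(\mathbf u+\sum_{j=1}^3(\rho^{-j}-1)T^j[u]\Big),\qquad D^{\rm I}=\sum_{j=0}^2T^j[D_j],\qquad B^{\rm I}=P^{\rm I}+\varepsilon T[D_0],$$

$$P^{\rm II}=-\varepsilon\Big(\frac h{1-\rho}\mathbf u+V+Z\Big),\qquad D^{\rm II}=[D_*],\qquad B^{\rm II}=P^{\rm II}.$$

For both types, set $Y=\rho T^{-1}P+D$. The points of the wave are

$$y_i^k=\rho^kY^{\rm I}(k+i),\qquad y_{n+i}^k=\rho^kY^{\rm II}(k+i)\qquad(1\le i\le n).$$

We define $b^k$ from $B^{\rm I},B^{\rm II}$ in the same way. Property (W1) holds with period $nN$.

### D. The matrix $K$

Regard $\hat Y=(\hat Y^{\rm I},\hat Y^{\rm II})$ and $\hat B=(\hat B^{\rm I},\hat B^{\rm II})$ as columns in $\mathbb C^2$. We choose $\psi$ so that $\Lambda=-\hat B^*\hat Y$ is real and positive on $\Sigma$.

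For $\omega\ne1$, the two types contribute to $\Lambda$, respectively,

$$-\varepsilon\big(\hat D_0^2\,\bar\omega+\hat D_0\hat D_1+\hat D_0\hat D_2\,\omega\big)+O(\varepsilon^2)$$

and

$$\varepsilon\hat D_*\big(\hat V_1\bar\omega+\hat V_0+\hat V_{-1}\omega+\overline{\hat Z}\big)-\varepsilon^2\rho\,\bar\omega\,|\hat V+\hat Z|^2.$$

The first contribution does not depend on $Z$. By (6),

$$\Lambda/\varepsilon=\lambda+\hat D_*\overline{\hat Z}+\varepsilon\,\Phi(\omega,\hat Z(\omega)).$$

Here $\Phi(\omega,\cdot)$ is bounded and Lipschitz on the unit disc, with absolute constants, and $\Phi(\bar\omega,\bar z)=\overline{\Phi(\omega,z)}$. Thus $\Lambda(\omega)$ is real exactly when

$$\psi(\omega)=\varepsilon\operatorname{Im}\Phi(\omega,\hat Z_\psi(\omega))/\hat D_*(\omega).$$

Set $\psi(1)=0$ and recall that $\hat D_*\in\{1,2\}$. By Lemma IV.2, for small $c$ the right side is a contraction of the ball $\max|\psi|\le1/7$ into itself. Its fixed point satisfies $\|Z\|=O(\varepsilon)$. Hence $\Lambda=\varepsilon(\lambda+O(\varepsilon))$ and $|\hat B|=O(\varepsilon)$ for $\omega\ne1$.

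At $\omega=1$ all symbols are real, and

$$\hat Y^{\rm I}=O(1),\qquad\hat B^{\rm I}=O(\varepsilon),\qquad\hat Y^{\rm II}=1+O(c),\qquad\hat B^{\rm II}=-ch+O(\varepsilon).$$

Therefore $\Lambda(1)=c\,(h+O(c)+O(1-\rho))\ge c$. On all of $\Sigma$, we have obtained

$$\varepsilon/10\le\Lambda=O(1),\qquad|\hat Y|=O(1),\qquad|\hat B|=O(\Lambda).\tag{7}$$

Define the Hermitian matrices

$$K(\omega)=\frac{\hat Y\hat Y^*}{\Lambda}+\mathrm{Id}-\frac{\hat B\hat B^*}{|\hat B|^2}.$$

They satisfy $K(\omega)\hat B=-\hat Y$. Their trace is $1+|\hat Y|^2/\Lambda$ and their determinant is $\Lambda/|\hat B|^2$. By (7), their eigenvalues are $O(1/\varepsilon)$ and bounded below by a positive absolute constant.

The $E_\omega$ are orthogonal and $K(\bar\omega)=\overline{K(\omega)}$. Acting on symbols, these matrices therefore define a real symmetric positive definite operator on $\mathcal C^2$ that commutes with $T$. Extend it by the identity on the orthogonal complement of $\mathcal C^2$ in $\mathcal E^2$, and call the result $K$. Since $y^k=\rho^kT^{-k}Y$ and $b^k=\rho^kT^{-k}B$, we obtain $y^k=-Kb^k$ for all $k$.

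### E. The nearest points

Fix a type, and write $y(k)=\rho^kY(k)$ and $p(k)=\rho^kP(k)$. Every component of this type is a shifted and rescaled copy of

$$y(k)=p(k+1)+\rho^kD(k).$$

Call $k$ an *excursion time* if $D(k)\ne0$, and *idle* otherwise. Modulo $n$, the excursion times are $0,1,2$ for type I and $0$ for type II. A *burst* is a maximal run of excursion times.

We first examine the increments $p(k+1)-p(k)$. They vanish at excursion times. For type II, this follows from $V_0=\rho V_1-hu$ and $\rho Z(1)=Z(0)$.

At idle times, the increments of type I are positive multiples of $u$. Those of type II are

$$\varepsilon\rho^k\big(hu+V(k)-\rho V(k+1)+O(\varepsilon)\big).$$

Up to a power of $R$ and an error $O(1-\rho)$, the bracket takes the following values.

| $k \bmod n$ | $-2$ | $-1$ | $1$ | other idle times |
|---|---|---|---|---|
| flat | $25u$ | $10u$ | $145u$ | $45u$ |
| rotating | $15.75u-5v$ | $15.5u-7.5v$ | $31.75u+12.5v$ | $15.75u$ |

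These increments thus lie in the cone $\{\beta u+w:\ w\perp u,\ |w|<\beta/2\}$. Elements of this cone have positive inner products with each other and with every $R^lD_*$. For both types, we conclude:

$(*)$ *Each idle increment has a positive $u$-component, and a nonnegative inner product with every increment and every $D(k)$.*

Since $-p(k)$ is the sum of the increments from time $k$ on, it is nonzero. Also $\sup_k|P(k)|=O(c)$, while $|D(k)|\ge1$ at excursion times. Hence $y(k)\ne0$ for all $k$.

Let $k'$ be the last idle time before $k$. Then $y(k')=p(k)\neq y(k)$.

**Lemma IV.3.** *The minimum of $|y(k)-y(j)|$ over $j<k$ is attained only at $j=k'$, except for type I and $k\equiv1\pmod n$. In that case it is attained exactly at $k'$ and $k-1$.*

*Proof.* Let $j<k'$ be idle. Then $p(k)-y(j)$ is a nonempty sum of idle increments, whereas $y(k)-p(k)$ is an increment or equals $\rho^kD(k)$. By $(*)$, we have $|y(k)-y(j)|>|y(k)-p(k)|$.

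Now let $j<k$ be an excursion time. For type I and $(j,k)=(0,1)$, we have $y(0)=p(1)+D_0$ and $y(1)=p(1)+\rho D_1$. The first identity in (6) gives the claimed tie. The same holds for the translates of this pair by $n\mathbb Z$.

For all other pairs, use

$$\rho^{-2j}\big(|y(k)-y(j)|^2-|y(k)-p(k)|^2\big)=Q+O(c),$$

where

$$Q=|D(j)|^2-2\rho^{k-j}\langle D(j),D(k)\rangle.$$

It suffices to show that $Q\ge1/11$. There are four cases.

- *The time $k$ is idle.* Then $Q=|D(j)|^2\ge1$.
- *The times belong to the same burst.* The type is I, and we may take $(j,k)=(0,2)$ or $(1,2)$. In the flat case, $Q\ge60$ and $Q\ge5$ respectively. In the rotating case, $Q\ge21$ and $Q\ge0.41$.
- *The times are $l$ bursts apart, with $0<l<N$.* We are in the rotating case. Up to a common power of $R$, we have $D(j)=\beta u+\gamma v$ and $D(k)=R^l(\beta'u+\gamma'v)$, with nonnegative coefficients. By (5),
$$Q\ge\beta^2+\gamma^2-2\beta\beta'-\gamma\gamma'/3.$$
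For type II the right side is $5/3$. For type I we have $\beta'\le4$ and $\gamma'\le5$. Moreover, either $(\beta,\gamma)=(4,5)$, or $\beta=0$ and $\gamma\ge2$. Both alternatives give $Q\ge2/3$.
- *The times are at least $N$ bursts apart.* Then $k-j\ge nN-2$ and $|D(k)|\le5|D(j)|$. By (4), $Q\ge|D(j)|^2/11\ge1/11$. ∎

*Proof of Proposition IV.1.* Lemma IV.3 gives (W2). The barycenter $\rho^kB(k)$ equals $y(k')$, except for type I and $k\equiv1\pmod n$, where

$$\rho^kB(k)=(1-\rho\varepsilon)\,y(k')+\rho\varepsilon\,y(k-1).$$

Together with Section IV-D, this proves (W3) and the eigenvalue bounds.

If $s=2n+1$, let $\iota$ be the isometry that replaces the last component $z$, which is of type II, by the two components $z/\sqrt2,\ z/\sqrt2$. The points $\iota y^k$ and the matrix $\iota K\iota^T+\mathrm{Id}-\iota\iota^T$ form a wave with $s$ components.

Finally, we count the negative indices used at times $k\ge0$. Each component uses its last negative idle time. The single component that has a tie at time $0$ also uses the index $-1$. This makes $s+1$ pairs. ∎

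*Proof of Theorem II.1.* Take the wave of Proposition IV.1. With $\Gamma^+$ the pseudoinverse of $\Gamma$, set

$$W=(\Gamma^+)^T\operatorname{diag}(\mathrm{Id},K)\,\Gamma^++\|\Gamma\|^{-2}(\mathrm{Id}-\Gamma\Gamma^+).\tag{8}$$

Then $\Gamma^TW\Gamma=\operatorname{diag}(\mathrm{Id},K)$. The spectrum of $W$ lies between $\min(1,\lambda_{\min}(K))\,\|\Gamma\|^{-2}$ and $\max(1,\|K\|)\,\|\Gamma^+\|^2$, which gives 3). Proposition III.1 gives 1) and 2). ∎

## V. THE WORST-CASE CONSTANT

*Proof of Corollary II.2, lower bound.* Let $\rho=1-50/(s\,e^{d/144})$. If $\rho\ge\rho_0$, Theorem II.1 gives a run with

$$\lim_{\tau\to0}\frac{k(\tau)}{\log(1/\tau)}=\frac1{\log(1/\rho)}\ge\frac{\rho_0}{50}\,s\,e^{d/144}.$$

Otherwise, $s\,e^{d/144}$ is bounded by an absolute constant. It then suffices to apply Proposition III.1 and (8) to the wave of rate $1/4$.

*Upper bound.* We count well separated points, in the spirit of [5]. Put $r_k=J(\mu_k)-J(\mu^*)$ and $g_{k,i}(z)=\langle\varphi_i(z),q_k\rangle-|\alpha_i|$. Assumption 1) implies

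$$f(v')\ge f(v)+\langle\nabla f(v),v'-v\rangle+\frac1{2L}|\nabla f(v')-\nabla f(v)|^2.$$

Apply this to $A\mu_k$ and $A\mu^*$ in both orders. Since $\langle q_k,A\mu_k\rangle=\|\mu_k\|_{\mathcal M}$ and $|\eta|\le1$, we obtain

$$\frac1{2L}|q_k-q^*|^2\le r_k\le\sum_ig_{k,i}(0).\tag{9}$$

We have $\|\mu_k\|_{\mathcal M}\le J(0)-\inf f$. Hence the $q_k$ are bounded and the $A^*q_k$ are uniformly equicontinuous. If $\limsup\|A^*q_k\|_\infty>1$, infinitely many inserted global maximizers would be uniformly separated, which is impossible in $\Omega$. Thus (9) gives $r_k\to0$ and $q_k\to q^*$.

Consequently, there is a fixed ball $|z|\le r_*$ on which, for large $k$,

$$-\tfrac43\mathrm{Id}\preceq g_{k,i}''\preceq-\tfrac23\mathrm{Id}.$$

For such $k$, each $g_{k,i}$ has an interior maximizer in this ball, and every point of $X_k$ corresponds to one of them. Since $|g_{k,i}'(0)|=O(|q_k-q^*|)$, all points of $X_k$ are within distance $O(\sqrt{r_k})$ of $\xi$.

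Suppose that $k$ is large and $r_k\ge\tau^2$. By (9), some $i$ satisfies $g_{k,i}(0)\ge\tau^2/s$. The maximizer $z$ of $g_{k,i}$ then satisfies $g_{k,i}(z)\ge\tau^2/s+|z|^2/3$, so it is added to the grid. Every earlier grid point $z'$ in the ball satisfies

$$0\ge g_{k,i}(z')\ge g_{k,i}(z)-\tfrac23|z-z'|^2.$$

It follows that

$$|z-z'|\ge\tfrac23\max\big(|z|,\tau/\sqrt s\big).$$

Charge iteration $k$ to the pair $(i,z)$. For fixed $i$, the charged points in a shell $r/2<|z|\le r$ are $r/3$-separated. By comparison of volumes, there are at most $7^d$ of them. The same bound holds in the ball $|z|\le\tau/\sqrt s$.

At most $s\,7^d\log_2(1/\tau)+O(1)$ iterations therefore have $r_k\ge\tau^2$. Since $r_k$ is nonincreasing, $k(\tau)\le s\,7^d\log_2(1/\tau)+O(1)$. The bound follows from $1/\log2<2$. ∎
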